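# Near-Optimal Routes for Gradual Fine-Tuning in Realizable Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual fine-tuning (GFT) adapts a model to an unlabeled target by training on labeled sources one after another. Ma, Louvan and Wang proposed choosing the order by graph routing and left the optimal route as an open question. We study this question for realizable linear regression with an isotropic prior, a known target second moment and arbitrary source inputs.

We give a randomized polynomial-time routing rule that uses no labels and may revisit sources. It competes with every curriculum, a class that contains all routes and all label-independent schedules of stable, momentum-free gradient steps on changing mixtures of sources. Fix $\gamma\in[1/2,1)$, and average a curriculum's target risk over budgets $t\le k$ with weights of order $t^{\gamma-1}$. Up to a solver tolerance, our route's expected risk after $C_\gamma k$ stages is at most this average. The constant $C_\gamma$ does not depend on the instance.

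The restriction $\gamma<1$ is sharp. At $\gamma=1$, against curricula that pay one unit for each source they touch, the worst-case overhead of sequential training is $\Theta(\log k)$. For $\gamma>1$ it is at least polynomial.

## 1 Introduction

With many labeled sources and an unlabeled target, a learner must decide what to train on and when. One option is to tune a data mixture and a learning-rate schedule for joint training. Another is to keep one fine-tuning routine, apply it to one source at a time, and choose only the order.

Ma et al. (2024) took the second option. They represent an order as a path in a graph of Wasserstein distances, bound the target risk along the path, and derive routing heuristics from the bound. In their experiments, the path that minimizes the bound generally loses to a nearest-neighbor heuristic, and they list path optimality as open. Two questions follow. Can one efficiently find a route that is nearly optimal for the actual target risk? And how much is lost by controlling only the order?

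We answer both for linear models that can fit all domains at once, under the assumptions of Section 3. The benchmark is a competitor's risk averaged over its budgets, with an exponent $\gamma$ that sets the emphasis on large budgets.

First, we give a polynomial-time rule for the route. For fixed $\gamma\in[1/2,1)$, it matches this benchmark on every instance and against every curriculum, using a constant factor more stages (Theorem 6.3). The constant is independent of the dimension, the number of sources and their conditioning, and the risk is not multiplied by any factor.

Second, we determine where order alone stops being enough. Against curricula that pay for every source they touch, the worst-case overhead is constant for $\gamma\in[1/2,1)$, is $\Theta(\log k)$ for $\gamma=1$, and is $\Omega(k^{\gamma-1})$ for $\gamma>1$ (Theorems 5.2 and 5.3). We also show that good routes may have to revisit sources, and that Wasserstein-2 distances between inputs do not suffice to find them.

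## 2 Related Work

**Gradual fine-tuning.** Xu et al. (2021) train on mixtures that contain less and less out-of-domain data. Our routes also draw on a shrinking pool, but they never mix sources within a stage. The bounds of Wang et al. (2022) and Ma et al. (2024) grow with the length of a path and do not compare it with the best path. Sweeney (2026) predicts good orders from local Lie-bracket expansions.

**Task orderings in continual regression.** Evron et al. (2022) analyze training to convergence as a product of projections, and we use their model. Near-optimal worst-case forgetting rates are known for random orders (Schliserman and Koren, 2026). Such rates concern the source loss and scale with the squared distance to a solution, which under our prior is of the order of the rank of the data.

The closest comparison with an optimal order that we know is due to Tsipory et al. (2025). For single passes over tasks of rank $d-1$, they show that greedy ordering attains the square root of the optimal normalized distance. Deciding how well the best permutation of quadratic training steps can do is NP-complete (*Regret-Me-Not*, 2026). We know of no earlier constant-factor guarantee for sources of arbitrary rank.

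**Greedy approximation.** For single-example sources and a single target input, extending a route by the locally best source is matching pursuit. Its squared error can decay as slowly as about $t^{-0.37}$ on the convex hull of the dictionary, where approximations with squared error $1/t$ exist (Klusowski and Siegel, 2023). Livshits (2006) recovers the optimal power with a greedy expansion that returns to earlier atoms. These are worst-case rates for vectors. Our guarantee is instance-wise, allows subspaces as atoms, and gives the router no control over step sizes.

**Borrowed tools.** Our potential adapts the objective-plus-distance function used for randomized coordinate descent (Nesterov, 2012; Lu and Xiao, 2015). We also use Maurey's sampling argument (Pisier, 1981), the Bayesian linear design criterion (Chaloner and Verdinelli, 1995), and an inverse estimate in the style of approximation theory (DeVore, 1998). Averaging over budgets and doubling them come from minimum-latency routing (Blum et al., 1994).

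## 3 Problem Setup

A model $w\in\mathbb R^d$ predicts $\langle w,x\rangle$ and is scored by squared loss. There are $K$ source datasets $(X_i,y_i)$ and an initial model $w_0$. We assume throughout:

1. One vector $w^*$ labels all sources and the target.
2. $\mathbb E[(w_0-w^*)(w_0-w^*)^\top]=I$.
3. The target second moment $\Sigma=\mathbb E[xx^\top]$ is known, for example because the target is a given unlabeled dataset.

Domain-specific label shifts and label noise fit the first assumption when the model has domain-specific or example-specific features.

A fine-tuning stage on source $i$ multiplies the error $w-w^*$ by $I-B_i$, where $B_i$ is a fixed, known symmetric matrix with $0\preceq B_i\preceq I$. Gradient descent run to convergence gives the projector $B_i=X_i^+X_i$. A fixed number of gradient steps of size at most $\|X_i\|_{\rm op}^{-2}$, or a proximal step, also has this form.

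A **route** $\pi=(i_1,i_2,\dots)$ lists sources from the target outward, with repetition allowed. With budget $t$, one starts from $w_0$ and trains on $i_t,\dots,i_1$, in that order.

For $u\in\mathbb R_+^K$, let $|u|=\sum_iu_i$ and $A(u)=\sum_iu_iB_i$. A **curriculum** $c$ is a label-independent sequence $(M_t,u_t)_{t\ge1}$, indexed like a route, with

$$0\preceq M_t\preceq I,\qquad M_t\preceq A(u_t),\qquad \sum_{t\le n}|u_t|\le n\quad\text{for all }n. \tag{1}$$

Step $t$ multiplies the error by $I-M_t$. The curriculum is **integral** if every $u_t$ has integer entries.

Every route is an integral curriculum. Averaging the models fine-tuned on all $K$ sources, with any convex weights, is a step of cost one that is generally not integral.

When $B_i=X_i^+X_i$, a gradient step on any weighted batch from $m$ sources is an integral step of cost $m$, padded with $m-1$ idle steps. It must be *stable*, meaning that its size is at most the inverse of the largest eigenvalue of the batch Hessian. Joint training and mini-batch SGD are therefore covered, with arbitrary mixture and stable learning-rate schedules. Momentum and exact pooled solves are not covered.

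We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. With budget $t$, the final error is $(I-M_1)\cdots(I-M_t)(w_0-w^*)$. The expected target risk is thus

$$\epsilon_t=\|Y_t\|^2,\qquad Y_0=\Sigma^{1/2},\qquad Y_t=(I-M_t)Y_{t-1}.$$

Since $2M_t-M_t^2\succeq M_t$,

$$\delta_t:=\epsilon_{t-1}-\epsilon_t\ \ge\ \langle Y_{t-1},M_tY_{t-1}\rangle\ \ge\ 0. \tag{2}$$

If the curriculum repeats one step, $\epsilon_t$ is its ordinary learning curve. In general it is the risk after cutting off the earliest part of training, as in the path-length ablation of Ma et al. For $\gamma>0$, define the **averaged risk**

$$\bar\epsilon^{\,\gamma}_k=\sum_{t=0}^{k-1}\frac{(t+1)^\gamma-t^\gamma}{k^\gamma}\,\epsilon_t=\epsilon_k+\sum_{t=1}^k\Big(\frac tk\Big)^\gamma\delta_t. \tag{3}$$

It lies between $\epsilon_k$ and $\epsilon_0$, is nonincreasing in $\gamma$, and is the plain average at $\gamma=1$.

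**Problem Statement.** Given $\Sigma$ and the $B_i$, find a route $\pi$ with $\bar\epsilon^{\,\gamma}_N(\pi)\le\bar\epsilon^{\,\gamma}_k(c)$ for all curricula $c$, with the overhead $N/k$ as small as possible. Any such bound also holds for the route's final risk $\epsilon_N(\pi)$.

From now on, $\mathbb E$ refers to the router's randomness and $C$ denotes an absolute constant.

## 4 Gradual Fine-Tuning along a Funnel

A stage on one source also fits features peculiar to that source. Joint training can average this effect away. A route cannot shorten its steps, so it has to correct the effect by visiting the same source several times. The following construction schedules these visits.

Fix $\gamma\in[1/2,1)$ and put $q=2^\gamma$. Let $\Lambda_0,\Lambda_1,\dots$ be disjoint **pools** of slots, with $1\le|\Lambda_j|\le6\cdot2^j$. Each slot $s$ names a source, whose matrix we denote by $B_s$. Several slots may name the same source. Set

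$$\omega_j=\sum_{l\le j}q^{j-l}|\Lambda_l|,\qquad N_j=\lceil2\omega_j\rceil,\qquad \tau_j=q^jN_j/\omega_j\in[2q^j,3q^j].$$

The **funnel route** lists phases $j=0,1,2,\dots$ in turn. Phase $j$ consists of $N_j$ independent draws. In each draw, a slot of $\Lambda_l$ with $l\le j$ has probability $q^{j-l}/\omega_j$.

Training runs through the phases in reverse, so the set of slots in use shrinks as training nears its end. Every stage uses the unchanged fine-tuning routine.

## 5 Theoretical Analysis

We first show that a funnel keeps up with any sequence of approximations to $Y_0$ that can be built cheaply from its pools. All proofs are in the appendix.

**Lemma 5.1.** *Let the pools have deterministic sizes and possibly random contents. Assign a matrix $U_s$ to each slot, depending on the pools but not on the draws. Put*

$$G_j=Y_0-\sum_{l\le j}\sum_{s\in\Lambda_l}B_s^{1/2}U_s.$$

*For $\rho\in\mathbb R$, let*

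$$\Theta=(\epsilon_0-\rho)_++\sup_{J\ge-1}\ \mathbb E\sum_{j=0}^J\Big[\tau_j\big(\|G_j\|^2-\rho\big)+q^j\sum_{s\in\Lambda_j}\|U_s\|^2\Big].$$

*Then for every $N\ge1$ the funnel route satisfies*

$$\mathbb E\,\bar\epsilon^{\,\gamma}_N(\pi)\le\rho+\frac{288\,\Theta}{(1-\gamma)N^\gamma}.$$

The matrices $U_s$ appear only in the analysis. This lets us imitate an integral curriculum without looking at the data. For each integer $t\in(2^{j-1},2^j]$ and each source $i$, place $u_{t,i}$ slots naming $i$ in $\Lambda_j$. Add one arbitrary slot to each pool to keep it nonempty. By (1), $|\Lambda_j|\le2^j+1$.

**Theorem 5.2.** *Let $\gamma\in[1/2,1)$ and let $c$ be integral. For all $k,N\ge1$, this funnel satisfies*

$$\mathbb E\,\bar\epsilon^{\,\gamma}_N(\pi)\le\epsilon_k(c)+\frac{2^{13}}{1-\gamma}\Big(\frac kN\Big)^\gamma\big(\bar\epsilon^{\,\gamma}_k(c)-\epsilon_k(c)\big).$$

A constant overhead therefore suffices for each fixed $\gamma\in[1/2,1)$. The next theorem shows that this range cannot be extended upward.

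**Theorem 5.3.**

*(a) Let $k\ge4$ and let $c$ be integral. The funnel with $\gamma=1-1/\log_2k$ satisfies $\mathbb E\,\bar\epsilon^{\,1}_N(\pi)\le\bar\epsilon^{\,1}_k(c)$ for all $N\ge Ck\log k$.*

*(b) Let $k\ge64$ and $m=\lfloor k/64\rfloor$. There are an instance and an integral curriculum $c$ such that every route has $\epsilon_N(\pi)\ge2\bar\epsilon^{\,1}_k(c)>0$ for all $N\le m\ln m$.*

*(c) For every $N\ge1$ there is a two-source instance with $\epsilon_0=1$ on which an integral curriculum has $\epsilon_2(c)=0$, while every route has $\epsilon_N(\pi)\ge1/(16N)$.*

*In (b) and (c), each source is one example and stages train to convergence.*

Parts (a) and (b) give the overhead $\Theta(\log k)$ at $\gamma=1$. In (c) we have $\bar\epsilon^{\,\gamma}_k(c)\le(2/k)^\gamma$, so a guarantee valid on all instances needs $N\ge(k/2)^\gamma/16$. Part (c) also shows why the benchmark is averaged: no finite overhead matches the final risk of every curriculum.

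## 6 Graph Routing

Theorem 5.2 requires a curriculum to imitate. We now choose pools that compete with all curricula at once, integral or not. For a probability vector $p$ on the sources, let

$$D_n(p)=\operatorname{tr}\big[\Sigma\,(I+nA(p))^{-1}\big],\qquad D_n=\min_pD_n(p).$$

**Designed Funnel.** Fix $\gamma\in[1/2,1)$ and a tolerance $\xi>0$. For $j=0,1,\dots$:

1. Find $p_j$ with $D_{2^j}(p_j)\le D_{2^j}+\xi$.
2. Draw a list $I_j$ of $2^{j+2}$ independent sources from $p_j$.
3. Give $\Lambda_j$ one slot for each entry of $I_j$ and one for each entry of $I_{j-1}$, where $I_{-1}$ is empty.

Output the funnel route of these pools.

The function $D_n(p)$ is convex, with partial derivatives bounded by $n\operatorname{tr}\Sigma$. The first $N$ stages require $O(\log N)$ minimizations over the simplex. With the ellipsoid method, the number of arithmetic operations is polynomial in $K$, $d$, $N$ and $\log(2+\operatorname{tr}\Sigma/\xi)$.

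The values $D_n$ bound our route's risk from above and every curriculum's averaged risk from below.

**Lemma 6.1.** *For all $\rho\in\mathbb R$ and $N\ge1$, the designed funnel satisfies*

$$\mathbb E\,\bar\epsilon^{\,\gamma}_N(\pi)\le\rho+\xi+\frac{288}{(1-\gamma)N^\gamma}\Big[(\epsilon_0-\rho)_++3\sum_{j\ge0}q^j(D_{2^j}-\rho)_+\Big].$$

**Lemma 6.2.** *For every curriculum $c$ and every $k\ge1$,*

$$\sum_{j\ge0}q^j\big(D_{2^j}-\epsilon_k(c)\big)_+\le\frac{9k^\gamma}{(1-\gamma)^2}\big(\bar\epsilon^{\,\gamma}_k(c)-\epsilon_k(c)\big).$$

Together they give our main result.

**Theorem 6.3.** *Under the assumptions of Section 3, let $\pi$ be the designed funnel with $\gamma\in[1/2,1)$ and $\xi>0$. For every curriculum $c$ and all $k,N\ge1$,*

$$\mathbb E\,\bar\epsilon^{\,\gamma}_N(\pi)\le\epsilon_k(c)+\xi+\frac{2^{13}}{(1-\gamma)^3}\Big(\frac kN\Big)^\gamma\big(\bar\epsilon^{\,\gamma}_k(c)-\epsilon_k(c)\big). \tag{4}$$

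*In particular, let $C_\gamma=(2^{13}/(1-\gamma)^3)^{1/\gamma}$. Whenever $N\ge C_\gamma k$,*

$$\mathbb E\,\epsilon_N(\pi)\ \le\ \mathbb E\,\bar\epsilon^{\,\gamma}_N(\pi)\ \le\ \inf_c\bar\epsilon^{\,\gamma}_k(c)+\xi.$$

The same random route serves every budget $k$. The infimum includes the best route that exhaustive search could find for this objective.

## 7 Results & Discussion

**Learning Curves and Final Risk.** The main theorem has the following consequences.

**Corollary 7.1.** *Let $\pi$ be the designed funnel and $c$ any curriculum.*

*(a) Suppose $\epsilon_t(c)\le a+b(t+1)^{-\alpha}$ for all $t\ge0$, where $b\ge0$ and $0<\alpha<\gamma$. Then $\mathbb E\,\epsilon_N(\pi)\le a+\xi+C_{\alpha,\gamma}\,bN^{-\alpha}$, with $C_{\alpha,\gamma}$ depending only on $\alpha$ and $\gamma$.*

*(b) Let $0<\eta\le1/4$ and $\gamma=1-1/\log_2(1/\eta)$. For $N\ge Ck\eta^{-1}\log^3(1/\eta)$,*

$$\mathbb E\,\epsilon_N(\pi)\le\epsilon_k(c)+\eta\big(\epsilon_0-\epsilon_k(c)\big)+\xi.$$

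*(c) Let $k\ge4$ and $\gamma=1-1/\log_2k$. For $N\ge Ck\log^3k$, we have $\mathbb E\,\bar\epsilon^{\,1}_N(\pi)\le\bar\epsilon^{\,1}_k(c)+\xi$.*

Order alone thus attains every power law with exponent below one that a curriculum attains. By Theorem 5.3(c), the factor $1/\eta$ in part (b) is necessary.

**Comparison with All Learners.** With label noise, we can also compare against arbitrary estimators. Give each training input one extra coordinate equal to $\sigma>0$, on which all other training inputs and all target inputs vanish. If $w^*-w_0$ is standard Gaussian, this is Bayesian regression with noise variance $\sigma^2$, fitted with one trainable offset per example. Let $F_i$ be $X_i$ without the extra coordinates.

**Corollary 7.2.** *In this setting, suppose that $\|F_i\|_{\rm op}^2\le\kappa\sigma^2$ for all $i$ and that stages train to convergence. Let $\rho_k$ be the lowest risk of any estimator that uses any fixed set of $k$ sources. For $N\ge4$, the designed funnel with $\gamma=1-1/\log_2N$ satisfies*

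$$\mathbb E\,\epsilon_N(\pi)\le\Big(1+\frac{2^{12}(1+\kappa)\,k\log_2^2N}{N}\Big)\rho_k+\xi.$$

**Notes on Simple Paths, Distances and Exact Optimality.** Our route revisits sources, uses more information than a distance graph, and is longer than its competitor. The next proposition gives a reason for each choice.

**Proposition 7.3.** *Let stages train to convergence.*

*(a) For all integers $v,K\ge1$ there is a $K$-source instance on which every route that visits each source at most $v$ times has risk at least $1/(30v)$. On the same instance, the funnel of Corollary 7.2 has expected risk at most $1/(3K)+\xi+C\log^2N/N$.*

*(b) There are $K$ instances with the same $K$ sources and the same Wasserstein-2 distances between all input distributions, including the target's. Each has a one-stage route of risk zero. Any randomized rule that sees the target only through these distances has, on one of them, expected risk at least $1/2$ for all $N\le K/2$.*

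*(c) Deciding whether some route has $\epsilon_k=0$ is NP-hard. Hence the optimal final risk at exactly $k$ stages has no polynomial-time multiplicative approximation unless P = NP.*

The case $v=1$ of part (a) covers nearest-neighbor, shortest-path and spanning-tree routes.

## 8 Conclusion

For realizable linear regression with an isotropic prior and a known target second moment, a route computed from unlabeled inputs matches the averaged risk of every curriculum with constant overhead when $\gamma\in[1/2,1)$. At $\gamma=1$, the worst-case overhead against integral curricula is $\Theta(\log k)$.

Three limitations remain. (i) The constants are large and unoptimized, and we report no experiments. (ii) At $\gamma=1$, against non-integral curricula, our bounds on the overhead are $\Omega(\log k)$ and $O(\log^3k)$. (iii) The proofs use linearity and do not cover feature learning or the general Lipschitz losses of Ma et al.

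## References

- A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, M. Sudan. The minimum latency problem. STOC, 1994.
- K. Chaloner, I. Verdinelli. Bayesian experimental design: a review. *Statistical Science*, 1995.
- R. DeVore. Nonlinear approximation. *Acta Numerica*, 1998.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
- J. Klusowski, J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- E. Livshits. On the recursive greedy algorithm. *Izvestiya: Mathematics*, 2006.
- Z. Lu, L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Mathematical Programming*, 2015.
- Y. Ma, S. Louvan, Z. Wang. Gradual fine-tuning with graph routing for multi-source unsupervised domain adaptation. CoLLAs, 2024. arXiv:2411.07185.
- B. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 1995.
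- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 2012.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- *Regret-Me-Not: Certifying training order via subset-Bellman inequalities.* arXiv:2612.10093, 2026.
- M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
- J. Sweeney. The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993, 2026.
- M. Tsipory, R. Levinstein, I. Evron, M. Kong, D. Needell, D. Soudry. Are greedy task orderings better than random in continual linear regression? NeurIPS, 2025.
- H. Wang, B. Li, H. Zhao. Understanding gradual domain adaptation: improved analysis, optimal path and beyond. ICML, 2022.
- H. Xu, S. Ebner, M. Yarmohammadi, A. White, B. Van Durme, K. Murray. Gradual fine-tuning for low-resource domain adaptation. Adapt-NLP, 2021.

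## Appendix A: Proofs for Theoretical Analysis

We use three elementary estimates. Since $1-2^{-x}\ge x/2$ on $[0,1]$, for $\gamma\in[1/2,1)$ and $t\ge1$ we have

$$L:=\sum_{j\ge0}(q/2)^j\le\frac2{1-\gamma},\qquad\sum_{j\ge0:\,2^j<t}q^j\le4t^\gamma. \tag{5}$$

If $x\ge4$ and $\gamma=1-1/\log_2x$, then $1/\gamma-1\le2/\log_2x$. Therefore

$$y^{1/\gamma}\le2^{22}y\qquad\text{for }1\le y\le x^{11}. \tag{6}$$

For a curriculum $c$ and a budget $k$, we abbreviate

$$\Gamma=\sum_{t\le k}t^\gamma\delta_t=k^\gamma\big(\bar\epsilon^{\,\gamma}_k(c)-\epsilon_k(c)\big).$$

Note that $\epsilon_0-\epsilon_k(c)\le\Gamma$.

**Proof of Lemma 5.1.** Condition on the pools and follow the recursion for $Y$ along the route. Attach to each slot a matrix $\Delta_s$, initially $-U_s$. When $s$ is drawn, put $R=B_s^{1/2}Y$. The recursion replaces $Y$ by $Y-B_s^{1/2}R$, and we replace $\Delta_s$ by $\Delta_s+R$. Throughout phase $j$,

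$$\sum_{l\le j}\sum_{s\in\Lambda_l}B_s^{1/2}\Delta_s=G_j-Y. \tag{7}$$

In phase $j$, use the potential

$$\Psi=q^j\big(\|Y\|^2-\rho\big)+\sum_{l\le j}q^l\sum_{s\in\Lambda_l}\|\Delta_s\|^2.$$

By (2), drawing $s\in\Lambda_l$ lowers $\|Y\|^2$ by at least $\|R\|^2$. Since $l\le j$, the change in $\Psi$ is at most

$$-q^j\|R\|^2+q^l\big(\|R\|^2+2\langle\Delta_s,R\rangle\big)\le2q^l\langle B_s^{1/2}\Delta_s,Y\rangle.$$

The slot has probability $q^{j-l}/\omega_j$. By (7), the conditional expected change is at most

$$\frac{2q^j}{\omega_j}\langle G_j-Y,Y\rangle\le\frac{q^j}{\omega_j}\big(\|G_j\|^2-\|Y\|^2\big).$$

Let $T_j=N_0+\dots+N_j$ and $r_j=\mathbb E\,\epsilon_{T_j}(\pi)$, now averaging over the pools as well. We account for $\mathbb E\Psi$ as follows.

- It starts at $\epsilon_0-\rho+\mathbb E\sum_{s\in\Lambda_0}\|U_s\|^2$.
- Phase $j$ changes it by at most $\tau_j(\mathbb E\|G_j\|^2-r_j)$, because $\|Y\|^2\ge\epsilon_{T_j}$ during that phase.
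- Passing to phase $j+1$ adds $(q^{j+1}-q^j)(r_j-\rho)+q^{j+1}\mathbb E\sum_{s\in\Lambda_{j+1}}\|U_s\|^2$.
- At the end of phase $J$ it is at least $q^J(r_J-\rho)$.

Combining these gives, for every $J\ge0$,

$$(\tau_J+q^J)(r_J-\rho)+\sum_{j<J}(\tau_j+q^j-q^{j+1})(r_j-\rho)\le\Theta.$$

The coefficient of $r_j-\rho$ is at least $q^j$, since $\tau_j\ge2q^j$ and $q\le2$. The sequence $r_j$ is nonincreasing and $\Theta\ge0$. Applying the inequality to every $J$ with $r_J\ge\rho$ yields

$$\sum_{j\ge0}q^j(r_j-\rho)_+\le\Theta.$$

It remains to count stages. We have $\omega_j\le6L2^j$ and $N_j\le3\omega_j$, so $T_j\le36L2^j$. Hence $T_0^\gamma\le72L$ and $T_{j+1}^\gamma\le72Lq^j$. Grouping the first sum in (3) by phases,

$$N^\gamma\big(\mathbb E\,\bar\epsilon^{\,\gamma}_N(\pi)-\rho\big)\le T_0^\gamma(\epsilon_0-\rho)_++\sum_{j\ge0}T_{j+1}^\gamma(r_j-\rho)_+\le144L\,\Theta.$$

Now apply (5). ∎

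**Proof of Theorem 5.2.** Let $Y_t$ and $\delta_t$ belong to $c$. For a slot $s$ created by step $t\le k$, set

$$U_s=B_s^{1/2}A(u_t)^+M_tY_{t-1}.$$

Set $U_s=0$ for all other slots.

The matrices $B_s$ of the slots of step $t$ sum to $A(u_t)$. Since $0\preceq M_t\preceq A(u_t)$, the range of $M_t$ lies in that of $A(u_t)$, and $\|(A(u_t)^+)^{1/2}M_t^{1/2}\|_{\rm op}\le1$. Summing over these slots and using (2),

$$\sum_sB_s^{1/2}U_s=M_tY_{t-1},\qquad\sum_s\|U_s\|^2=\langle M_tY_{t-1},A(u_t)^+M_tY_{t-1}\rangle\le\delta_t.$$

Thus $G_j=Y_{\min(2^j,k)}$. Take $\rho=\epsilon_k(c)$, so that $\|G_j\|^2-\rho=\sum_{2^j<t\le k}\delta_t$. A step $t$ that contributes to $\Lambda_j$ has $q^j\le2t^\gamma$. With (5) and $\tau_j\le3q^j$, we obtain

$$\Theta\le\Gamma+12\Gamma+2\Gamma=15\Gamma.$$

Lemma 5.1 completes the proof, as $288\cdot15<2^{13}$. ∎

**Proof of Theorem 5.3.** (a) By (3), $\bar\epsilon^{\,1}_N\le\bar\epsilon^{\,\gamma}_N$ and $\Gamma\le k(\bar\epsilon^{\,1}_k(c)-\epsilon_k(c))$. By Theorem 5.2, it suffices that $N^\gamma\ge2^{13}k\log_2k$. By (6) with $x=k$, this holds for $N\ge Ck\log k$.

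For (b) and (c), take orthonormal vectors $e,f$ and two sources $x^\pm=e\cos\phi\pm f\sin\phi$, where $0<\sin^2\phi\le1/8$. We follow the column $e$ through the recursion for $Y$.

A curriculum can remove it in two integral steps. The step $M=x^+(x^+)^\top/(2\cos^2\phi)$ is admissible and maps $e$ to $x^-/(2\cos\phi)$. The step $M=x^-(x^-)^\top$ then maps this vector to zero.

A route's first visit to the pair leaves a vector of squared norm $\sin^2\phi$, orthogonal to the visited source. Each later visit multiplies the squared norm by $1$ or by $\cos^22\phi\ge1-4\sin^2\phi$. By Bernoulli's inequality, after any $n\ge0$ visits the squared norm is at least

$$\sin^2\phi\,(1-4n\sin^2\phi). \tag{8}$$

(c) Use one pair, with $\Sigma=ee^\top$ and $\sin^2\phi=1/(8N)$. Then (8) gives $\epsilon_N(\pi)\ge1/(16N)$.

(b) Use $m$ pairs in mutually orthogonal planes, with

$$\sin^2\phi_s=\frac s{8m},\qquad\Sigma=\sum_{s=1}^ms^{-2}e_se_s^\top.$$

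Put $h=\sum_{s\le m}1/s\ge\ln m$. Let $c$ remove $e_s$ at steps $2s-1$ and $2s$, and idle after step $2m$. Then

$$\bar\epsilon^{\,1}_k(c)\le\frac1k\sum_{s\le m}\frac{2s}{s^2}\le\frac h{32m}.$$

Suppose a route visits pair $s$ exactly $n_s$ times in $N\le mh$ stages. The planes do not interact, so (8) gives

$$\epsilon_N(\pi)\ge\sum_{s\le m}\frac1{8ms}\Big(1-\frac{n_ss}{2m}\Big)=\frac h{8m}-\frac N{16m^2}\ge\frac h{16m}.\qquad∎$$

## Appendix B: Proofs for Graph Routing

We first record a way to bound $D_n$.

**Lemma B.1.** *Suppose $Y_0=G+\sum_tM_tV_t$ is a finite sum with $M_t\succeq0$. Suppose also that $\sum_t\lambda_tM_t\preceq A(u)$, where $\lambda_t>0$ and $|u|\le n$. Then*

$$D_n\le\|G\|^2+\sum_t\frac{\langle V_t,M_tV_t\rangle}{\lambda_t}.$$

**Proof.** Choose a probability vector $p$ with $u\le np$ entrywise, and let $Z=(I+nA(p))^{-1}Y_0$. Then

$$D_n(p)=\langle Y_0,Z\rangle=\|Z\|^2+n\langle Z,A(p)Z\rangle\ge\|Z\|^2+\sum_t\lambda_t\langle Z,M_tZ\rangle.$$

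Expanding $Y_0$ in $\langle Y_0,Z\rangle$ and applying Cauchy–Schwarz,

$$D_n(p)\le\Big(\|G\|^2+\sum_t\frac{\langle V_t,M_tV_t\rangle}{\lambda_t}\Big)^{1/2}D_n(p)^{1/2}.$$

The claim follows from $D_n\le D_n(p)$. ∎

**Proof of Lemma 6.1.** Let

$$Z_j=(I+2^jA(p_j))^{-1}Y_0,\qquad P_j=2^j\langle Z_j,A(p_j)Z_j\rangle,$$

so that $D_{2^j}(p_j)=\|Z_j\|^2+P_j$. In $\Lambda_j$, put $U_s=\frac14B_s^{1/2}Z_j$ on the slots from $I_j$, and $U_s=-\frac14B_s^{1/2}Z_{j-1}$ on the slots from $I_{j-1}$. The sum defining $G_j$ telescopes to

$$G_j=Y_0-\frac14\sum_{i\in I_j}B_iZ_j.$$

Its mean is $Y_0-2^jA(p_j)Z_j=Z_j$. Independence and $B_i^2\preceq B_i$ give

$$\mathbb E\|G_j\|^2\le\|Z_j\|^2+\frac{P_j}4.$$

Also $\mathbb E\sum_{s\in\Lambda_j}\|U_s\|^2=(P_j+P_{j-1})/4$, with $P_{-1}=0$.

Apply Lemma 5.1 with $\rho+\xi$ in place of $\rho$. In any partial sum in the definition of $\Theta$, the total coefficient of $P_j$ is at most $(\tau_j+q^j+q^{j+1})/4\le\tau_j$. Each expected partial sum is therefore at most

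$$\sum_{j\le J}\tau_j\big(D_{2^j}(p_j)-\rho-\xi\big)\le3\sum_{j\ge0}q^j(D_{2^j}-\rho)_+.\qquad∎$$

**Proof of Lemma 6.2.** Replace all steps after $k$ by idle ones, so that $\delta_t=0$ for $t>k$. Put $\beta=(1+\gamma)/2$. For a given $n$ and $t\le n$, let $\lambda_t=(1-\beta)(n/t)^\beta$, and set $u=\sum_{t\le n}\lambda_tu_t$.

The $\lambda_t$ decrease, so summation by parts and (1) give $|u|\le\sum_{t\le n}\lambda_t\le n$. Moreover,

$$Y_0=Y_n+\sum_{t\le n}M_tY_{t-1},\qquad\sum_{t\le n}\lambda_tM_t\preceq A(u).$$

Lemma B.1 and (2) now yield

$$(D_n-\epsilon_k)_+\le\sum_{t>n}\delta_t+\frac2{1-\gamma}\sum_{t\le n}\Big(\frac tn\Big)^\beta\delta_t.$$

Take $n=2^j$, multiply by $q^j$, and sum over $j\ge0$. Since $\beta-\gamma=(1-\gamma)/2$, the coefficient of $\delta_t$ is

$$\sum_{2^j<t}q^j+\frac{2t^\beta}{1-\gamma}\sum_{2^j\ge t}2^{-j(1-\gamma)/2}\le4t^\gamma+\frac{8t^\gamma}{(1-\gamma)^2}\le\frac{9t^\gamma}{(1-\gamma)^2}.$$

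The total is at most $9\Gamma/(1-\gamma)^2$. ∎

**Proof of Theorem 6.3.** Use Lemma 6.1 with $\rho=\epsilon_k(c)$. By Lemma 6.2, the bracket is at most

$$\Gamma+\frac{27\Gamma}{(1-\gamma)^2}\le\frac{28\Gamma}{(1-\gamma)^2}.$$

Since $288\cdot28<2^{13}$, this proves (4). For $N\ge C_\gamma k$, the factor multiplying $\bar\epsilon^{\,\gamma}_k(c)-\epsilon_k(c)$ in (4) is at most one. The law of $\pi$ does not depend on $c$, so we may take the infimum. ∎

## Appendix C: Proofs for Results & Discussion

**Proof of Corollary 7.1.** (a) By (3),

$$\bar\epsilon^{\,\gamma}_k(c)\le a+bk^{-\gamma}\int_0^k\gamma t^{\gamma-1-\alpha}\,dt=a+\frac{\gamma}{\gamma-\alpha}\,bk^{-\alpha}.$$

If $N\ge C_\gamma$, apply Theorem 6.3 with $k=\lfloor N/C_\gamma\rfloor$. Otherwise use $\epsilon_N(\pi)\le\epsilon_0\le a+b$.

(b) In (4), bound $\bar\epsilon^{\,\gamma}_k(c)$ by $\epsilon_0$. It then suffices that $(N/k)^\gamma\ge2^{13}\eta^{-1}\log_2^3(1/\eta)$. Apply (6) with $x=1/\eta$.

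(c) Repeat the proof of Theorem 5.3(a) using (4). The requirement becomes $N^\gamma\ge2^{13}k\log_2^3k$, and (6) applies. ∎

**Proof of Corollary 7.2.** Let $S$ be an optimal set of $k$ sources. Let $\Pi$ project onto the orthogonal complement of all their inputs. Given their labels, the posterior covariance of $w^*$ is $\Pi$. Hence $\rho_k=\|G\|^2$, where $G=\Pi Y_0$.

Write $Y_0=G+\sum_{i\in S}V_i$ with $V_i=X_i^\top Q_i$. The rows of $Y_0$ indexed by extra coordinates vanish. The rows of $G$ indexed by the extra coordinates of source $i$ therefore equal $-\sigma Q_i$, which gives $\sigma^2\sum_i\|Q_i\|^2\le\rho_k$. Since $X_iX_i^\top=F_iF_i^\top+\sigma^2I$,

$$\sum_{i\in S}\|V_i\|^2\le(1+\kappa)\rho_k.$$

Put $b=(1+\kappa)k\rho_k$. We have $B_iV_i=V_i$, so Lemma B.1 with $M_i=B_i$ and $\lambda_i=n/k$ gives $D_n\le\rho_k+b/n$. Also $\epsilon_0-\rho_k=\|\sum_iV_i\|^2\le b$.

With $\rho=\rho_k$, the bracket in Lemma 6.1 is at most $(1+3L)b\le7b/(1-\gamma)$. The result follows from $N^\gamma=N/2$ and $288\cdot7\cdot2<2^{12}$. ∎

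**Proof of Proposition 7.3.** (a) Take orthonormal $e_0,\dots,e_K$, the target $\Sigma=e_0e_0^\top$, and sources $x_i=e_0\cos\phi+e_i\sin\phi$ with $\sin^2\phi=1/(4v)$. Follow the only nonzero column $y$ of $Y$. The empty route has risk $1$.

After the first listed source $i_1$, we have $\|y\|^2=\sin^2\phi$ and $\langle y,e_{i_1}\rangle=-\sin\phi\cos\phi$. Only further visits to $i_1$ change this coordinate, each by $\sin\phi\,|\langle x_{i_1},y\rangle|$ in absolute value. By (2), the squares of these inner products sum to at most $\sin^2\phi$. By Cauchy–Schwarz, the total change is at most $\sqrt{v-1}\,\sin^2\phi\le\frac12\sin\phi$. The risk is thus at least

$$\sin^2\phi\,\Big(\cos\phi-\frac12\Big)^2\ge\frac{(\sqrt3-1)^2}{16v}\ge\frac1{30v}.$$

This instance has the form of Corollary 7.2, with $\sigma=\sin\phi$ and $1+\kappa=1/\sin^2\phi$. Approximating $e_0$ by $\sum_ix_i/(K\cos\phi)$ shows that $\rho_K\le\tan^2\phi/K\le1/(3K)$. Consequently $(1+\kappa)K\rho_K\le4/3$, and the corollary gives the upper bound.

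(b) Let source $i$ have the two inputs $\pm e_i$. In instance $j$, let the target be the point mass at $e_j$. All distances between distinct domains equal $\sqrt2$, including the distance $\sqrt{(0+4)/2}$ from the target to source $j$.

The risk is $0$ if source $j$ is visited and $1$ otherwise. The law of the route does not depend on $j$. Some source appears among its first $\lfloor K/2\rfloor$ entries with probability at most $1/2$, and we take $j$ to be that source.

(c) We use the reduction of Natarajan (1995) from exact cover by 3-sets. Given triples in a universe of size $3k$, make the indicator vector of each triple a source, and let the target input be the all-ones vector.

An exact cover gives $k$ orthogonal sources that sum to the target input, so visiting them yields risk zero. Conversely, zero risk puts the all-ones vector in the span of at most $k$ indicator vectors. The corresponding triples cover all $3k$ points and therefore form an exact cover. ∎
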